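# Average-Reward MDPs with Local Rounding: A Loss That Finer Grids Do Not Remove

Claude

*Autonomous unpublished manuscript*

## Abstract

Rong, Halpern, and Saxena bound the time that a robot needs to learn a continuous task in terms of the first discretization level whose optimal policy is near-optimal for the task. We show that there may be no such level. We study average-reward MDPs that are discretized by rounding each next state, possibly at random, to a grid point at most $K$ cells away, using a rule that does not depend on the reward. We give three deterministic, fully controllable, one-dimensional problems with Lipschitz constant $L$. For every such rule on every sufficiently fine uniform grid, the policies that solve the discretized Bellman equation lose $\Omega(\min\{1,\log L/\log K\})$ per step in one of the three. The bound does not improve as the mesh shrinks. For uniform rounding in a ball, the rule of Rong et al., the loss is an absolute constant for every radius between one cell and $1/400$. Conversely, a rule that mixes many scales of rounding noise loses only $O(\log L/\log K)$ on fine grids, in all $L$-Lipschitz problems of fixed dimension and bounded recovery time. The lower bound is therefore tight.

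## 1 INTRODUCTION

A robot's states and actions are usually continuous, while the Markov decision processes (MDPs) that we know how to solve are finite. The usual remedy is to lay down a grid, solve the resulting finite MDP, and run its optimal policy on the robot. If the policy is poor, we refine the grid and try again.

Rong, Halpern, and Saxena (2016) (henceforth RHS) made this procedure the basis of a theory of robot learning. They model each discretization level as an *MDP with unawareness* (Halpern et al. 2010), in which useful actions must be discovered. Their two learning theorems give running times that are polynomial in the parameters of a level $l$, defined as the first level whose optimal policy is near-optimal for the continuous problem. They argue from continuity that $l$ exists. We ask when it does, and how accurate such a procedure can be.

The answer turns on a parameter other than the mesh. A transition of the robot rarely ends at a grid point, so the finite model has to round it. Say that a rounding rule has *width* $K$ if it moves a state by at most $K$ cells. Nearest-neighbor rounding and linear interpolation have width 1. Let $L$ be the Lipschitz constant of the problem. We show that, on fine grids and for $K\ge L\ge2$, the best worst-case loss in average reward that a rule of width $K$ can achieve is

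$$\Theta\left(\frac{\log L}{\log K}\right),$$

whatever the mesh. The constants depend only on the dimension and on a recovery time defined in Section 3. Refining the grid at a fixed width thus leaves a fixed loss, and guaranteeing a loss of $\alpha$ requires rounding across $\exp(\Omega(1/\alpha))$ cells.

The lower bound comes from a simple balancing robot. It applies to every rounding rule, even one tailored to the robot's dynamics. The same robot shows that width alone is not enough: under the rule of RHS it suffers a constant loss even as $K\to\infty$, so $l$ does not exist. The matching upper bound comes from a rule whose rounding error exceeds $m$ cells with probability of order $1/\log m$.

These results have a specific scope. We consider one decision per time slice, uniform grids, and policies that are applied through the nearest grid point. The lower bounds concern undiscounted planning with a rounding rule that is independent of the reward. They do not rule out other ways of controlling the robot. Our examples are deterministic, so their transitions are continuous in the weak sense and have no densities. RHS describe transitions by densities, but also allow deterministic ones in their walking example.

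## 2 LEARNING BY DISCRETIZATION: A REVIEW

RHS describe a task by a continuous MDP $M_\infty$ and a sequence of finite MDPs $M_1',M_2',\ldots$. Level $i$ has a state grid $S_i$, a time slice $t_i$, a set $A_i'$ of potential actions, and a subset $A_i$ of useful ones. It also has a radius $d_i$, which is at least the distance from any state to the grid and tends to 0. The probability that $M_i'$ assigns to a discrete state path is proportional to the true probability of passing within distance $d_i$ of that path.

Given $\alpha>0$, let $l$ be the least level whose optimal policy is $(\alpha/2)$-optimal in $M_\infty$. Theorem 3.1 of RHS states that brute-force exploration finds an $\alpha$-optimal policy in time polynomial in $l$, $|S_l|$, $|A_l'|$, and the usual accuracy, confidence, reward, and mixing parameters. Their Theorem 3.2 replaces $|A_l'|$ by $|A_l|$ and $1/\beta$ when a teacher keeps the probability of discovering an action above $\beta$. Neither theorem says anything unless $l$ exists. Our results on this question apply even to a robot that is aware of every action and knows every $M_i'$ exactly.

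We need a few facts about finite MDPs (Puterman 1994). The *Bellman equation* for average reward is

$$h(s)=\max_a Q(s,a),\qquad Q(s,a)=r(s,a)-g+\sum_{s'}P(s,s',a)\,h(s').\tag{1}$$

Given a solution $(g,h)$, an action is *greedy* at $s$ if it attains the maximum. A policy is *Bellman-optimal* if it is greedy everywhere for some solution. Summing (1) along trajectories shows that no strategy earns more than $g$ per step, and that a Bellman-optimal policy earns $g$.

Write $\mathrm{sp}(h)=\max h-\min h$. If the optimal discounted value functions $V_\gamma$ have bounded span as $\gamma\to1$, then (1) has a solution. Indeed, for a fixed state $s_0$, any limit point of $((1-\gamma)V_\gamma(s_0),\,V_\gamma-V_\gamma(s_0))$ is one.

## 3 ANALYZING DISCRETIZATIONS AS ROUNDING RULES

**Continuous MDPs:** The state space is $X=[-1,1]^n$ with the sup norm, and the action space $A$ is a compact metric space. Playing $a$ at $x$ earns $r(x,a)\in[-1,1]$ and leads to $f(x,a,\xi)$, where $\xi$ is fresh random noise. The MDP is *$L$-Lipschitz* if, for every $\xi$, both $\|f(x,a,\xi)-f(x',a',\xi)\|$ and $|r(x,a)-r(x',a')|$ are at most $L\max\{\|x-x'\|,\mathrm{dist}(a,a')\}$. A *policy* maps states to actions, while a *strategy* may depend on the history. All maps are measurable.

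**Recovery:** For an integer $D\ge1$, the MDP is *$D$-recoverable* if the following holds for all states $x,x'$ and every policy $\pi$. There is a strategy from $x'$ whose state distribution after $D$ steps is within total variation distance $1/2$ of that of $\pi$ from $x$. A deterministic robot that can get from any state to any other in exactly $D$ steps is $D$-recoverable. So is a noisy one whose transition distributions all dominate a common measure of mass $1/D$.

**Discretization:** A *mesh* is a number $\eta$ such that $1/\eta$ is a positive integer. The grid is $S=(\eta\mathbb Z)^n\cap X$. For $z\in\mathbb R^n$, let $[z]$ be the point of $S$ that is nearest to $z$ in each coordinate, with ties broken by a fixed rule. The actions are restricted to a finite $\eta$-net of $A$.

A *rounding rule* $\Phi$ assigns a probability distribution $\Phi(y)$ on $S$ to each $y\in X$. It has *width* $K$ if $\Phi(y)$ is always supported within distance $K\eta$ of $y$. These are the *averagers* of Gordon (1995). We do not assume that $\Phi$ is continuous, symmetric, or translation invariant. The finite MDP $M^\Phi$ has reward $r(s,a)$, and its next state is drawn from $\Phi(f(s,a,\xi))$.

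**Policies:** A policy $\pi$ for $M^\Phi$ is run in $M$ by playing $\pi([x])$ at $x$. Let $U(x,\pi)$ be the lower limit of its expected average reward in $M$ from $x$. Let $U^*(x)$ be the supremum of the same quantity over all strategies. The *loss* of $\pi$ is $\sup_x\,(U^*(x)-U(x,\pi))$. In taking the worst starting state, we follow Halpern et al. (2010).

We can now state the results. The proofs are in the appendix.

**Theorem 3.1:** *For each integer $L\ge2$, there are three deterministic $L$-Lipschitz MDPs $M_0,M_+,M_-$ on $[-1,1]$ with the following properties. They have the same piecewise linear dynamics, every state can be reached from every state in one step, and $U^*=0$.*

*Let $K\ge1$ and $\eta\le1/(200LK)$, and discretize the actions uniformly with mesh $\eta$. For every rounding rule $\Phi$ of width $K$, there is an $M\in\{M_0,M_+,M_-\}$ such that $M^\Phi$ has Bellman-optimal policies, and each of them satisfies*

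$$U(x,\pi)\le-\frac1{8\log_LK+100}$$

*for almost every $x$ in one of the intervals $[-1,0]$ and $[0,1]$.*

The three MDPs do not depend on $K$ or $\eta$. Since they differ only in their rewards, the rule may be chosen with full knowledge of the dynamics.

Theorem 3.1 leaves open the possibility that any sufficiently wide rule works. The *ball rule* of radius $R$ rounds $y$ to a uniformly random grid point within distance $R$. This is the rule of RHS for deterministic transitions (see Section 4.2), and widening it does not help.

**Theorem 3.2:** *Let $L=2$, discretize $M_+$ as in Theorem 3.1, and let $\Phi$ be the ball rule of radius $R$, where $\eta\le R\le1/400$. Every policy that attains the optimal average reward from every state of $M_+^\Phi$ satisfies $U(x,\pi)\le-1/156$ on a set of starting states of positive measure. Yet every grid has a policy with loss 0.*

Theorem 3.2 covers all optimal policies of the finite model, whether or not they are Bellman-optimal.

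To match Theorem 3.1, we randomize the scale of the rounding noise. Put

$$\Lambda=8nL,\qquad J=\lfloor\log_\Lambda K\rfloor,\qquad \delta_j=\Lambda^j\eta .$$

Let $N$ take values in $\{0,\ldots,J\}$, with

$$\Pr(N\ge j)=\frac4{j+4}\qquad(0\le j\le J).$$

Let $Z$ be uniform on $[-1/2,1/2]^n$ and independent of $N$. The *multiscale rule* rounds $y$ to $[y+\delta_NZ]$. It moves $y$ by at most $(\delta_J+\eta)/2\le K\eta$, so it has width $K$. It uses nothing about the MDP except $n$ and $L$.

**Theorem 3.3:** *Let $L\ge1$, $K>1$, and $\eta\le1/K^2$, and let $\Phi$ be the multiscale rule. If $M$ is $L$-Lipschitz and $D$-recoverable, then every Bellman-optimal policy for $M^\Phi$ has loss at most*

$$160\,D\,\frac{\log(8nL)}{\log K}.$$

*Such a policy exists whenever this bound is below the trivial bound 2. For every discount factor $\gamma\in(0,1)$, the same bound holds for $(1-\gamma)$ times the discounted loss of a discounted-optimal policy for $M^\Phi$.*

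Here is the reason for the tail $4/(j+4)$. Unstable dynamics can separate two nearby states by one more scale at each step. Noise at a larger scale gives them a chance to merge first, which makes $h$ smooth. But the real robot does not experience this noise, so the model must not come to count on it. The chosen tail keeps the variation of $h$ at scale $j$ to order $(j/J)^2$, and uses scale $j<J$ with probability of order $1/j^2$. Each such scale then costs $O(1/J^2)$, and the top scale costs $O(1/J)$.

**Corollary 3.4:** *Fix $n$ and $D$. Let $L\ge2$ be an integer, $K\ge L$, and $\eta\le1/(200K^2)$. The best worst-case loss of a rounding rule of width $K$ is $\Theta(\log L/\log K)$. Here the worst case is over $L$-Lipschitz $D$-recoverable MDPs on $[-1,1]^n$, their action nets, and Bellman-optimal policies.*

Theorem 3.3 also restores the existence of $l$. If level $i$ uses the multiscale rule with $K_i\to\infty$ and $\eta_i\le1/K_i^2$, then, in every $L$-Lipschitz recoverable MDP, the Bellman-optimal policies of all sufficiently high levels are $(\alpha/2)$-optimal.

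## 4 A BALANCING ROBOT

### 4.1 The continuous MDP

The state $x\in[-1,1]$ is the robot's lean. If the robot *waits*, its lean grows. It can *hold* its lean fixed. It can also *step* to a point $v\in[-2,2]$, after which it leans left or right, as it chooses, by the error $|x-v|$ of the step.

| Action | Next state | Reward in $M_0$ | Reward in $M_+$ | Reward in $M_-$ |
|---|---|---|---|---|
| wait | $Lx$, truncated to $[-1,1]$ | $-\lvert x\rvert$ | $0$ | $0$ |
| hold | $x$ | $-1$ | $-1/100$ | $-1/100$ |
| left step to $v$ | $-\min\{\lvert x-v\rvert,1\}$ | $-1/4$ | $\max\{x,0\}-1/4$ | $-1$ |
| right step to $v$ | $\min\{\lvert x-v\rvert,1\}$ | $-1/4$ | $-1$ | $\max\{-x,0\}-1/4$ |

Two steps in the same row are at distance $|v-v'|$, and actions in different rows are at distance 4. The three MDPs are then $L$-Lipschitz, and a single step can reach any state. Note that $M_-$ is the mirror image of $M_+$.

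In $M_0$, no reward is positive, and stepping to $v=x$ and then waiting forever earns 0 on average. In $M_+$, waiting forever earns 0. A positive reward is at most $3/4$ and requires a left step from a positive lean. Between any two such steps there must be a right step, which costs 1. Thus $U^*=0$ in all three MDPs. The policy of always waiting in $M_+$ is available on every grid, which proves the last claim of Theorem 3.2.

### 4.2 Discretizations

At mesh $\eta$, we keep wait, hold, and the steps with $v\in\eta\mathbb Z$. These actions take grid points to grid points, so only the values of $\Phi$ on $S$ matter. Every grid state offers the same set of next-state distributions, namely $\{\Phi(y):y\in S\}$. Hence $\mathrm{sp}(V_\gamma)\le2$, and (1) has a solution.

To put $M_+$ in the format of RHS, take the actions to be constant paths with length in $(1/2,1]$. An action makes the state jump to $f(x,a)$ and stay there, and earns $r(x,a)$. Choose decreasing time slices $t_i\in(1/2,1]$, so that each action at level $i$ fills one slice. The distance between two constant state paths is $t_i$ times the distance between their values. The transition function of RHS is therefore the ball rule of radius $d_i/t_i$. Measuring reward per unit time leaves $U^*=0$ and can only increase losses. Theorem 3.2 now gives the following.

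**Corollary 4.1:** *For this version of $M_+$ with $L=2$, take any meshes $\eta_i$ and radii $d_i\to0$ with $\eta_i\le d_i/t_i\le1/400$. If $\alpha<1/78$, then no optimal policy of any level is $(\alpha/2)$-optimal.*

RHS discard actions that leave the state unchanged. To avoid such actions, we can add a coordinate that alternates between $1$ and $-1$. The proof of Theorem 3.2 is unaffected, since it allows ties between greedy actions to be broken differently at different times.

### 4.3 Behavior of the computed policies

The robot can be nearly upright while leaning to either side, and the finite model has to predict what happens if it waits there.

The model may predict that the robot can balance forever. Nearest-neighbor rounding and linear interpolation both do. In $M_0$, the policy then pays for a step as soon as the lean exceeds $K$ cells, expecting this to be its last expense. The real step leaves an error of a fraction of a cell, so the robot pays again about $\log_LK$ steps later.

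Otherwise, the model predicts a fall, say to the right with probability at least $1/2$. In $M_+$, a left step that brings the robot upright then looks like a good gamble. The real robot always falls to the left. The policy notices this within about $\log_LK$ steps, and pays to gamble again.

Under a wide ball rule, the policy finds what seems to be a cheaper gamble. It holds the lean and waits for noise to carry the robot to the right. The noise exists only in the model, so the robot holds forever.

This also shows why continuity does not give the level $l$. A grid can have a policy that is good for the real robot while the finite model prefers another. Continuity makes the model accurate over any fixed number of steps, but the gamble above pays off only after about $\log_L(1/\eta)$ steps.

## 5 RELATED WORK

Discretization of discounted MDPs has been studied extensively; see, for example, Chow and Tsitsiklis (1991) and Munos and Moore (2002). Gordon (1995) introduced averagers and observed that value iteration with an averager solves a derived MDP. Guarantees of this kind deteriorate as the discount factor tends to 1. For average reward, convergence has mainly been proved under three kinds of assumptions:

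- Saldi, Yüksel, and Linder (2017) assume continuity of the transitions in total variation, together with ergodicity conditions.
- Kara and Yüksel (2023) need only weak or Wasserstein continuity, and prove near-optimality of the computed policy under a minorization condition.
- Kara and Yüksel (2023) and Zhou, Song, and Yüksel (2024) also obtain bounds for transitions that contract the Wasserstein distance.

A deterministic robot with an unstable equilibrium satisfies none of these assumptions. Theorem 3.3 covers such robots if they are recoverable, and Theorem 3.1 shows that no rounding rule of bounded width can do so. The finite models of Saldi et al. and of Kara and Yüksel may also average over the cell in which a transition starts. Our lower bound does not address that additional averaging.

There are earlier negative results. Kara, Raginsky, and Yüksel (2022) show that weak convergence of models does not imply convergence of average costs. Their example perturbs an uncontrolled system that never moves. Van Roy (2006) shows that, with state aggregation, the loss per period can exceed the approximation error by a factor of the order of the horizon. The recent preprint arXiv:2612.23350 studies barycentric interpolation with quadratic costs near an unstable equilibrium. It shows that the stability of the computed policy on fine grids is decided by the grid points next to the equilibrium. Our lower bound also exploits behavior at the scale of the grid near such an equilibrium. We know of no earlier bound that is independent of the mesh, holds for all rules of a given width, and is matched by a rule.

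Two ideas behind Theorem 3.3 are standard. Adding noise to obtain continuity in total variation is used, for example, by Block et al. (2023). Bounding the loss of a policy by a Bellman residual is classical (Puterman 1994). Our contribution there is the distribution over scales and the proof that its order is optimal. Jiang et al. (2015) study a different protection against an inaccurate model, which is to shorten the planning horizon. Our lower bounds do not apply to it.

## 6 CONCLUSION

The learning guarantees of RHS require a discretization level whose optimal policy is near-optimal for the real task. With their rounding rule, a one-dimensional, fully controllable, deterministic robot may have no such level. No other reward-independent rule of bounded width repairs this for all such robots. With width $K$, the best possible worst-case loss on fine grids is of order $\log L/\log K$, and the multiscale rule attains it. We have not determined the optimal dependence on the dimension or the recovery time. It would also be interesting to find the corresponding bound when actions span many time slices.

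## Appendix

Given $\Phi$ and $h$, write $H(y)$ for the expectation of $h$ under $\Phi(y)$. Thus $Q(s,a)=r(s,a)-g+\mathbb E\,H(f(s,a,\xi))$.

### Proof of Theorem 3.1

Throughout, $K\eta\le1/(200L)$, the rule $\Phi$ has width $K$, and $(g,h)$ is any solution of (1) for the MDP under discussion.

A *trajectory* is a run of the continuous dynamics that uses the discretized actions. It is *greedy* if the action at each state $x$ is greedy at $[x]$. A step $a$ taken at $x$ *aims at* the grid point $f([x],a)$. A trajectory is *confined* if it waits only when $|x|\le102K\eta$ and all its steps aim at points $y$ with $|y|\le102K\eta$.

Call $x$ *typical* if the sequence $L^jx/\eta$, $j\ge0$, is equidistributed modulo 1. By the normal number theorem (Borel 1909), almost every $x$ is typical.

**Lemma A.1:** *Consider a confined trajectory from a typical state. Suppose that each wait earns at most $0$, each hold at most $-1/100$, and each step at most $-1/4$. Then the upper limit of its average reward is at most $-1/(8\log_LK+100)$. Moreover, its state is never 0.*

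**Proof:** No wait is truncated, since $102LK\eta<1$. No step is truncated, since a step that aims at $y$ has $|x-v|\le|y|+\eta/2<1$. Modulo 1, a wait therefore multiplies $x/\eta$ by $L$, a hold preserves it, and a step preserves it up to sign. After $j$ waits,

$$x/\eta\equiv\pm L^jx_0/\eta\pmod 1,$$

where $x_0$ is the starting state. Since $x_0/\eta$ is irrational, $x\ne0$.

Suppose that the first $t$ actions consist of $w$ waits, $u$ holds, and $m$ steps. By equidistribution, at least $w/2-o(t)$ of the waits occur when $x/\eta$ is at distance at least $1/4$ from the integers. At those times, $\eta/4\le|x|\le102K\eta$. In a stretch with no steps, each wait multiplies $|x|$ by $L$. Such a stretch thus contains at most $\log_L(408K)+1\le\log_LK+10$ of these waits.

There are $m+1$ stretches, so $w\le2(\log_LK+10)m+o(t)$. Hence

$$t\le(2\log_LK+21)\,m+u+o(t)\le(8\log_LK+100)\Big(\frac m4+\frac u{100}\Big)+o(t).$$

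The total reward is at most $-(m/4+u/100)$. ∎

Let $S_0=\{s\in S:|s|\le K\eta\}$. Since $L\ge2$ and $\Phi$ has width $K$, the finite model has the following property:

$$\text{if }s>K\eta,\text{ waiting leads only to states }s'\text{ with }s'>s\text{ or }s'\ge1-K\eta.\tag{2}$$

The mirror image holds for $s<-K\eta$. In particular, $S\setminus S_0$ is closed under waiting. Say that $\Phi$ *balances* if some nonempty subset of $S_0$ is closed under waiting.

**Lemma A.2:** *If $\Phi$ balances, then every greedy trajectory of $M_0$ is confined.*

**Proof:** Waiting forever in the closed subset shows that $g\ge-K\eta$. Let $H^*=\max_{y\in S}H(y)$ and $\rho=H^*-1/4-g$. The best step from every state has $Q$-value $\rho$, so $h\ge\rho$. Holding has $Q$-value at most $H^*-1-g<\rho$, so it is never greedy.

Let $b$ be the maximum of $h$ on $S\setminus S_0$. For $s\notin S_0$,

$$Q(s,\text{wait})\le-|s|-g+b<b.$$

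A step must therefore be greedy where $b$ is attained, so $b=\rho$. The same inequality now shows that waiting is not greedy outside $S_0$.

A greedy step aims at a point $y$ with $H(y)=H^*=\rho+1/4+g>b$. Thus $\Phi(y)$ gives positive probability to $S_0$, and $|y|\le2K\eta$. ∎

If $\Phi$ does not balance, then the chain that starts with distribution $\Phi(0)$ and always waits leaves $S_0$ in finite expected time. Say that $\Phi$ *falls right* if it does not balance and this chain exits on the positive side with probability at least $1/2$. Define *falls left* symmetrically.

**Lemma A.3:** *Suppose that $\Phi$ falls right. In $M_+^\Phi$, we have $g>0$ and $\mathrm{sp}(h)\le1$, and no right step is greedy. Every greedy trajectory of $M_+$ from a state $x\le0$ stays in $[-1,0]$ and is confined.*

**Proof:** Consider the following cycle in the finite model. Start with distribution $\Phi(0)$. Wait until $s<-K\eta$ or $s\ge1-K\eta$, and then take the left step to $v=s$. This restores the distribution $\Phi(0)$. By (2), the cycle has finite expected length, and its expected reward is at least $(1-K\eta)/2-1/4>0$. Hence $g>0$.

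Now let

$$H^*=\max\{H(y):y\in S,\ y\le0\},\qquad \rho=H^*-1/4-g.$$

From any $s$, the left steps aim at exactly the nonpositive grid points. The best one has $Q$-value $\rho+\max\{s,0\}$, so $h\ge\rho$. Since $g>0$, a greedy action at a maximizer of $h$ must have positive reward, and so must be a left step. Thus

$$\rho\le h\le\rho+1.$$

A right step has $Q$-value at most $-1-g+(\rho+1)<\rho$, so it is never greedy. A greedy trajectory therefore cannot leave $[-1,0]$.

Let $\varphi$ equal 0 on $[-1,-101K\eta]$, equal 1 on $[-K\eta,1]$, and be linear in between. We claim that $h\le\rho+\varphi$. Suppose instead that $b=\max(h-\varphi)>\rho$, and that the maximum is attained at $s$. Then $\varphi(s)<1$, so $s<-K\eta$. Also $h(s)>\rho$, so a greedy action at $s$ is a hold or a wait.

- A hold costs $1/100$. It moves the state by at most $K\eta$, so it increases $\varphi$ by at most $1/100$.
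- A wait costs nothing. By the mirror image of (2), it leads either to the left of $s$ or to a point at most $-1+K\eta$, where $\varphi=0$. So it does not increase $\varphi$.

In either case, $h\le b+\varphi$ gives $h(s)\le-g+b+\varphi(s)=h(s)-g$. This contradiction proves the claim.

It follows that $h=\rho$ on the states $s\le-101K\eta$. This set is closed under waiting, so waiting there has $Q$-value $\rho-g$ and is not greedy. A greedy trajectory in $[-1,0]$ thus waits only when $|x|\le101K\eta+\eta/2$. Finally, a greedy left step aims at a point $y\le0$ with $H(y)=H^*>\rho$, which forces $y>-102K\eta$. ∎

Every rule balances, falls right, or falls left. If it balances, Lemmas A.2 and A.1 apply to $M_0$ from every typical state. If it falls right, Lemmas A.3 and A.1 apply to $M_+$ from every typical state in $[-1,0]$, since each left step taken there earns exactly $-1/4$. If it falls left, the mirror argument applies to $M_-$. The remaining claims were checked in Sections 4.1 and 4.2. ∎

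### Proof of Theorem 3.2

Let $K=\lfloor R/\eta\rfloor\ge1$. On grid points, the ball rule has width $K$, and $K\eta\le1/400$. Waiting at $s\in S_0$ leads with positive probability to a state of absolute value $2|s|+K\eta>|s|$. Hence the rule does not balance. By symmetry it falls right, so Lemma A.3 applies. We keep the notation of its proof.

We first show that an optimal policy $\pi$ produces greedy trajectories. Let $C$ be a recurrent class of $\pi$ in the finite model, with stationary distribution $\mu$. Then

$$\sum_{s\in C}\mu(s)\big(h(s)-Q(s,\pi(s))\big)=g-\sum_{s\in C}\mu(s)\,r(s,\pi(s))=0.$$

Each term on the left is nonnegative, so $\pi$ is greedy on $C$. Since $g>0$, it takes a left step somewhere in $C$. The point $y\le0$ at which that step aims belongs to $C$.

Start the real robot at any typical $x\in(y-\eta/2,y)$. For every action $a$ and state $x$, the point $f(x,a)$ is within $\eta$ of the grid point $f([x],a)$. So is $[f(x,a)]$. Each real transition between cells thus has positive probability in the model. The cell of the robot stays in $C$, and the trajectory is greedy.

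If $K\le128$, Lemmas A.3 and A.1 give $U(x,\pi)\le-1/156$.

Let $K>128$ and $\theta=1/(2K)$. We claim that the trajectory contains at most one step. Suppose otherwise, and consider two consecutive steps. Both are left steps. Omitting holds, list the states between them as $x_0,\ldots,x_m$, where $x_j=2^jx_0$ and the second step is taken at $x_m$. Put $s_j=[x_j]$.

The trajectory is confined, so all grid points used below are within $205K\eta$ of 0. Their balls do not meet the boundary. For two such points, $\mathrm{sp}(h)\le1$ gives

$$|H(z)-H(z')|\le\theta\,|z-z'|/\eta.\tag{3}$$

The first step aims at a point where $H=H^*$, and $s_0$ is within $\eta$ of that point. Thus $H(s_0)\ge H^*-\theta$.

Let $k=\max\{m-12,0\}$. If $k>0$, then $|x_k|=2^{-11}|x_{m-1}|\le K\eta/20$. In all cases, $|s_k-s_0|\le K\eta/20+\eta$, so (3) gives

$$H(s_k)\ge H^*-1/40-2\theta.$$

For $j<m$, waiting at $s_j$ is at least as good as holding, so $H(2s_j)\ge H(s_j)-1/100$. Since $|s_{j+1}-2s_j|\le\eta$, we get $H(s_{j+1})\ge H(s_j)-1/100-\theta$. Applying this at most 12 times,

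$$H(s_m)\ge H^*-0.145-14\theta>H^*-0.2.$$

But the step at $s_m$ is also at least as good as holding. This says that $H^*-1/4\ge H(s_m)-1/100$, or $H(s_m)\le H^*-0.24$, a contradiction.

So there is at most one step. Each wait doubles the nonzero number $|x|$, and waits occur only when $|x|\le102K\eta$. There are therefore only finitely many waits. The robot eventually holds forever, and $U(x,\pi)=-1/100$. ∎

### Proof of Theorem 3.3

We may assume that the stated bound is less than 2, so that $J\ge80D$. To treat both criteria together, fix $\gamma\in(0,1]$ and suppose that

$$h(s)=\max_a\big\{r(s,a)-g+\gamma\,\mathbb E\,H(f(s,a,\xi))\big\},\tag{4}$$

where $a$ ranges over the action net. For $\gamma<1$, this holds with $h=V_\gamma$ and $g=0$. Let $\pi$ be greedy for (4).

Extend $h$ to $\mathbb R^n$ by $h(z)=h([z])$. Put

$$\Sigma=\max\{1,\mathrm{sp}(h)\},\qquad B=\frac{\Sigma}{(J+4)^2},\qquad \omega_j=\sup_{\|z-z'\|\le\delta_j}|h(z)-h(z')|.$$

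Since $\eta\le1/K^2$,

$$\delta_J\le1/K\le8^{-J}\le B.\tag{5}$$

**Lemma A.4:** *For all $k\ge0$, we have $\omega_k\le B(k+4)^2$.*

**Proof:** For $k\ge J$, this follows from $\omega_k\le\Sigma$. We proceed by downward induction. Let $k<J$ and $\|z-z'\|\le\delta_k$. The grid points $[z]$ and $[z']$ are within $\delta_k+\eta\le2\delta_k$. Under the same action and noise, their rewards and their next states therefore differ by at most

$$e=2L\delta_k\le\delta_{k+1}\le B.$$

By (4),

$$\omega_k\le B+\sup_{\|y-y'\|\le e}|H(y)-H(y')|.\tag{6}$$

Write $H=\sum_j\Pr(N=j)H_j$, where $H_j(y)=\mathbb E\,h(y+\delta_jZ)$. Fix $y,y'$ with $\|y-y'\|\le e$. Using the same $Z$ for both points shows that, for every $j$,

$$|H_j(y)-H_j(y')|\le\omega_{k+1}\le B(k+5)^2.$$

For $j\ge k+1$, we can halve this bound. The uniform distributions on the cubes of side $\delta_j$ centered at $y$ and $y'$ have total variation distance at most

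$$ne/\delta_j=\tfrac14\Lambda^{k+1-j}.$$

The union of the cubes has diameter at most $2\delta_j$. Passing through midpoints, we see that $h$ varies by at most $2\omega_j$ on it. Since $(j+4)^2\Lambda^{-j}$ decreases in $j$,

$$|H_j(y)-H_j(y')|\le\tfrac12\Lambda^{k+1-j}B(j+4)^2\le\tfrac12B(k+5)^2.$$

These scales have total probability $4/(k+5)$. Hence

$$|H(y)-H(y')|\le B(k+5)^2\Big(1-\frac2{k+5}\Big)=B\big((k+4)^2-1\big).$$

Substituting in (6) completes the induction. ∎

We next show that $h$ nearly solves the Bellman equation of the continuous MDP. Let $x\in X$ and $a\in A$, and let $a'$ be a net action within $\eta$ of $a$. The rewards of $(x,a)$ and $([x],a')$ differ by at most $L\eta$, which is at most $B$ by (5). The points $f(x,a,\xi)$ and $f([x],a',\xi)+\delta_NZ$ are within $L\eta+\delta_N/2\le\delta_{N+1}$. By Lemma A.4, the expected values of $h$ at these points differ by at most $B\,\mathbb E(N+5)^2$. Moreover,

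$$\mathbb E(N+5)^2=\sum_{j<J}\frac{4(j+5)}{j+4}+\frac{4(J+5)^2}{J+4}\le10J+25.$$

The two errors total at most $\epsilon=10\Sigma/(J+4)$. By (4), for all $x$,

$$r(x,a)-g+\gamma\,\mathbb E\,h(f(x,a,\xi))\le h(x)+\epsilon\quad\text{for every }a\in A,\tag{7}$$

$$r(x,a)-g+\gamma\,\mathbb E\,h(f(x,a,\xi))\ge h(x)-\epsilon\quad\text{for }a=\pi([x]).\tag{8}$$

It remains to bound $\Sigma$. Let $x$ maximize $h$ on $S$ and let $x'$ minimize it. Iterate (8) for $D$ steps of $\pi$ from $x$. Iterate (7) for $D$ steps of the recovering strategy from $x'$, and subtract. The terms in $g$ cancel, the rewards differ by at most $2D$, and the final expectations of $h$ differ by at most $\mathrm{sp}(h)/2$. Thus

$$\mathrm{sp}(h)\le2D+2D\epsilon+\mathrm{sp}(h)/2.$$

Since $J\ge80D$, this gives $\mathrm{sp}(h)\le4D+\Sigma/2$. Therefore $\Sigma\le8D$ and

$$2\epsilon\le\frac{160D}{J+4}\le160\,D\,\frac{\log\Lambda}{\log K}.$$

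In particular, $\mathrm{sp}(V_\gamma)\le8D$ for all $\gamma<1$, so (1) has a solution. For any solution, summing (7) and (8) along trajectories with $\gamma=1$ gives $U^*(x)\le g+\epsilon$ and $U(x,\pi)\ge g-\epsilon$. The loss is thus at most $2\epsilon$.

For $\gamma<1$ and $g=0$, the same sums show that no strategy has discounted value above $h(x)+\epsilon/(1-\gamma)$, and that $\pi$ has discounted value at least $h(x)-\epsilon/(1-\gamma)$. ∎

### Proof of Corollary 3.4

The upper bound follows from Theorem 3.3, since $\log(8nL)\le(4+\log_2n)\log L$.

For the lower bound, let the balancing robot act on the first coordinate of $[-1,1]^n$, and let every action set the other coordinates to 0. The resulting MDPs are $L$-Lipschitz and $D$-recoverable. The first marginal of $\Phi(y,0,\ldots,0)$ defines a one-dimensional rule of width $K$. Since $Q(s,a)$ depends only on the first coordinate of $s$, so does $h$, and $(g,h)$ solves (1) for that one-dimensional rule. Under any Bellman-optimal policy, the first coordinate therefore follows a greedy trajectory.

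As $K\ge L$, we have $\eta\le1/(200LK)$, so the proof of Theorem 3.1 applies. In one of the three MDPs, the loss is at least

$$\frac1{8\log_LK+100}\ge\frac{\log L}{108\log K}.\qquad∎$$
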